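# In Every Convex Model, Testing Text Entropy Is Nearly as Hard as Learning the Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Qian, Liu and Guo compare the entropies of two corpora by training a language model and scoring held-out documents. Since entropy is a single number, a well-designed test might need far fewer documents than training does. This article rules out such a saving, in the exponent of the sample size, for every convex model on a finite set $\Omega$ of documents. Suppose that $m$ documents distinguish equal entropies from entropies that differ by $\exp\{-(\varepsilon\delta)^{-C}\}$, where $C$ is an absolute constant. Then $(\varepsilon\delta)^{-C}m^{1+\delta}\log^2(2|\Omega|)$ documents suffice to learn the generator with excess log-loss $\varepsilon$. No smoothness, symmetry or autoregressive structure is assumed, and likelihood ratios may be exponentially large in the document length. For a nonconvex model containing the uniform law, the same bound holds for learning in total variation, provided that the test is valid for mixtures of $\lceil(\varepsilon\delta)^{-C}\rceil$ generators. Examples show that $\delta$ cannot be zero and that the entropy separation must be exponentially small in both $1/\varepsilon$ and $1/\delta$. All results concern sample size rather than computation.

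## 1 Introduction

The entropy of a text source is commonly measured by the held-out log-loss of a language model. Xu, Qian, Liu and Guo [1] turn this practice into a two-sample test of equal entropy. Their guarantee requires the fitted model to be so accurate that its excess log-loss is negligible, and so most documents are spent on training. This raises a basic question. Is learning the generator a cost of their method, or a cost of the hypothesis being tested?

Earlier work suggests that learning can be avoided. On an unrestricted alphabet of size $k$, entropy can be estimated from order $k/\log k$ observations, whereas learning takes order $k$ [2–4]. A similar saving holds for Markov chains that do not mix too slowly [5], and [6] develops the general theme that a fundamental limit is easier to estimate than to attain. Some savings are polynomial. For isotropic covariates, the error of the best linear predictor can be estimated from about the square root of the number of observations needed to find that predictor [7]. If the null hypothesis is narrowed to identical sources, a fixed entropy difference is detectable from $\widetilde O(k^{2/3})$ observations [8].

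The known near-linear lower bounds for entropy [2–4, 9, 10] use priors that perturb or permute many probabilities freely. A model defined by a network architecture and a given distribution of contexts need not permit this. General comparisons of testing with learning are of a different kind. Jia and Polyanskiy [11] prove a quadratic relation for goodness-of-fit over orthosymmetric convex sets of Gaussian means. Blais, Ferreira Pinto and Harms [12] obtain near-linear bounds, in a VC-type dimension, for distribution-free testing, where the adversary chooses the inputs. To my knowledge, no comparison of entropy testing with learning was available for general models.

This article proves a near-linear comparison for every convex model, that is, every model closed under pooling of sources. The entropy separation that it requires does not depend on the model, the dictionary or the document length. Consequently, training and then scoring has the optimal sample size exponent, in the sense of Corollary 3.1. The proof extracts from an arbitrary hard learning problem a prior about which samples reveal little. It then mixes independent draws from this prior, with weights that change the entropy while leaving the law of the data almost unchanged.

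Section 2 defines the two problems, and Section 3 states the results. Section 4 gives examples showing which restrictions are necessary, and Section 5 discusses the scope. Proofs are in the supplementary materials.

## 2 Problem Definition

Let $\Omega$ be a finite set with at least two elements and positive weights $b(x)$. A *model* $\mathcal P$ is a nonempty set of probability laws on $\Omega$ with $P\le b$ pointwise. Define

$$H(P)=\sum_xP(x)\log\frac{b(x)}{P(x)}\in[0,\log b(\Omega)].$$

For a dictionary of $V$ words, this covers two settings.

**Documents.** Here $\Omega$ is a set of word sequences and $b\equiv1$, so $H(P)$ is the entropy of a document. When all documents have length $T$, the per-word entropy is $H(P)/T$.

**Next words.** An observation is a context $h$, drawn from a fixed known law $\pi$, and a word $w$ drawn from $g(\cdot\mid h)$. With $b(h,w)=\pi(h)$, the quantity $H(P)$ is the conditional entropy of the word. A convex class of predictors $g$, such as a Hölder ball, gives a convex model for every $\pi$.

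Throughout, $L\ge1$ is a number such that, for some $P_*\in\mathcal P$,

$$b(\Omega)\le e^L\qquad\text{and}\qquad P\le e^LP_*\quad\text{for all }P\in\mathcal P. \tag{2.1}$$

Every convex document model satisfies (2.1) with $L=\log(2|\Omega|)$, which is $O(T\log V)$ for documents of length at most $T$. To see this, choose for each $x$ a member attaining at least half of $\sup_PP(x)$, and let $P_*$ be their average. Any model containing $b/b(\Omega)$ satisfies (2.1) with $L=\max\{1,\log b(\Omega)\}$. In the next-word setting, $b(\Omega)=V$.

Given independent samples from $P_A,P_B\in\mathcal P$, consider the null hypothesis of [1] against a separated alternative:

$$H_0:\ H(P_A)=H(P_B),\qquad H_1:\ |H(P_A)-H(P_B)|\ge\eta. \tag{2.2}$$

Let $N_{\rm test}(\mathcal P,\eta)$ be the least $m\ge1$ for which some test, using $m$ independent observations per source, has both worst-case error probabilities at most $1/3$.

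Let $N_{\rm KL}(\mathcal P,\varepsilon)$ be the least $n\ge1$ for which some estimator $\widehat P$ based on $n$ observations satisfies

$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\varepsilon.$$

This divergence is the excess log-loss of the fitted model. Define $N_{\rm TV}$ in the same way for total variation distance. Estimators may output any law on $\Omega$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 The Cost of a Two-Sample Entropy Test

### 3.1 Testing by learning

The following procedure is the estimation-and-inference scheme of [1], with a separate model for each corpus and a fixed threshold.

**Algorithm 1.**

- **Step 1:** Split each corpus $k\in\{A,B\}$ into an estimation set and an inference set.
- **Step 2:** Fit $\widehat P_k$ on the estimation set, and put $\widetilde P_k=(1-\eta/20)\widehat P_k+(\eta/20)\,b/b(\Omega)$.
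- **Step 3:** Let $\widehat\mu_k$ be the average of $\log(b/\widetilde P_k)$ over the inference set.
- **Step 4:** Reject if $|\widehat\mu_A-\widehat\mu_B|>\eta/2$.

**Proposition 3.1.** *Under (2.1), for $0<\eta\le1$, Algorithm 1 with an optimal learner gives*

$$N_{\rm test}(\mathcal P,\eta)\le N_{\rm KL}(\mathcal P,\eta/200)+C\eta^{-2}\{L+\log(1/\eta)\}^2.$$

This direction is routine. The main result is its converse.

### 3.2 Testing implies learning

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $\Gamma=(\varepsilon\delta)^{-C}$. Every convex model satisfying (2.1) obeys*

$$N_{\rm KL}(\mathcal P,\varepsilon)\le\Gamma L^2\,N_{\rm test}(\mathcal P,e^{-\Gamma})^{1+\delta}. \tag{3.1}$$

The separation $e^{-\Gamma}$ is free of $L$. This matters for text, because two generators of long documents are often nearly mutually singular.

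Combining the two bounds, and letting $\delta$ and then $\varepsilon$ tend to zero, gives an exact equality of exponents.

**Corollary 3.1.** *Let $\mathcal P_k$ be convex models satisfying (2.1) with $L_k=k^{o(1)}$. Then*

$$\lim_{\eta\downarrow0}\limsup_{k\to\infty}\frac{\log N_{\rm test}(\mathcal P_k,\eta)}{\log k}
=\lim_{\varepsilon\downarrow0}\limsup_{k\to\infty}\frac{\log N_{\rm KL}(\mathcal P_k,\varepsilon)}{\log k},$$

*and Algorithm 1 with an optimal learner attains this exponent.*

### 3.3 Corpora with several authors

The document laws generated by a fixed neural architecture usually do not form a convex set. Let $\mathcal P^{[J]}$ denote the mixtures of at most $J$ members of $\mathcal P$. It describes a corpus in which each document is written by one of $J$ generators.

**Theorem 3.2.** *Let $\varepsilon,\delta,\Gamma$ be as in Theorem 3.1, and let $J=\lceil\Gamma\rceil$. Every model satisfying (2.1), convex or not, obeys*

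$$N_{\rm TV}(\mathcal P,\varepsilon)\le\Gamma L^2\,N_{\rm test}(\mathcal P^{[J]},e^{-\Gamma})^{1+\delta}.$$

The number of authors does not grow with the model. The theorem applies to any architecture that can output the uniform law, whether it is autoregressive, masked or energy-based. Every total variation lower bound for learning such a generator therefore gives a lower bound for comparing the entropies of its mixtures.

### 3.4 A necessary condition for root-$N$ testing

A normal limit at the usual scale detects differences of order $N^{-1/2}$. Theorem 3.1 constrains this regime through rare documents.

**Corollary 3.2.** *Let $\mathcal P$ be a convex document model and $L=\log(2|\Omega|)$. Fix $P_0\in\mathcal P$ and $S\subset\Omega$ with $\rho=P_0(S)>0$, and let*

$$\mathcal Q=\{P(\cdot\mid S):P\in\mathcal P,\ P=P_0\text{ outside }S\}.$$

*Then, with $\varepsilon,\delta,\Gamma$ as in Theorem 3.1,*

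$$N_{\rm KL}(\mathcal Q,\varepsilon)\le C\Gamma L^2\{1+\rho N_{\rm test}(\mathcal P,\rho e^{-\Gamma})\}^{1+\delta}.$$

*In particular, if $N_{\rm test}(\mathcal P,\eta)\le B\eta^{-2}$ for all $\eta\le1$, then $N_{\rm KL}(\mathcal Q,\varepsilon)\le C_{\varepsilon,\delta}L^2(B/\rho)^{1+\delta}$.*

A corpus of size $B/\rho^2$ contains about $B/\rho$ documents from $S$. Root-$N$ testing thus requires $\mathcal Q$ to be learnable from nearly that many documents.

## 4 Examples

Both examples are convex next-word models with $L=1$. The words are $\pm1$, and $g(\pm1\mid h)=\{1\pm u(h)\}/2$ with $|u|\le1/2$.

**Setup 1:** The context is uniform on $\{1,\dots,k\}$, and $u$ is otherwise arbitrary.

**Proposition 4.1.** *There is an absolute $\varepsilon_0>0$ such that, for each integer $K\ge2$ and all large $k$, Setup 1 has*

$$N_{\rm KL}(\mathcal P,\varepsilon_0)\ge ck,\qquad N_{\rm test}(\mathcal P,8\cdot2^{-K})\le C_Kk^{1-1/K}.$$

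Hence no fixed separation gives (3.1) with exponent one. Taking $K=\lfloor1/\delta\rfloor$ shows that exponent $1+\delta$ requires a separation below $16\cdot2^{-1/\delta}$.

**Setup 2:** The context is uniform on $\{\pm1\}^k$, and $u$ lies in the convex hull of the neurons

$$u_\theta(h)=\operatorname{clip}(\kappa\langle\theta,h\rangle),\qquad\theta\in\{\pm k^{-1/2}\}^k,$$

where $\operatorname{clip}$ truncates to $[-1/2,1/2]$.

**Proposition 4.2.** *For each small $\varepsilon>0$ there is $\kappa$ such that, for all large $k$, Setup 2 has*

$$N_{\rm KL}(\mathcal P,\varepsilon)\ge ck,\qquad N_{\rm test}(\mathcal P,e^{-c/\varepsilon})\le C_\varepsilon\sqrt k.$$

So the separation in (3.1) must also be exponentially small in $1/\varepsilon$.

Mixtures cannot be dispensed with either. The vertices of Setup 1 all have the same entropy, yet learning them takes order $k$ observations. Finally, the $\widetilde O(k^{2/3})$ test of [8] shows that (3.1) fails if the null in (2.2) is replaced by $P_A=P_B$.

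## 5 Discussion

In convex models, the training cost in the approach of [1] belongs to the testing problem itself, in the sense of Corollary 3.1. A polynomial saving can occur at a fixed accuracy, but its exponent vanishes as the accuracy is refined.

The results have three limits. They give no computationally efficient learner. They treat documents, or context–word pairs, as independent observations, and convexity refers to the laws of those observations. They also leave subpolynomial factors undetermined, so the bounds of [2–4] remain sharper for the unrestricted alphabet. The best power of $1/(\varepsilon\delta)$ in $\Gamma$, and the need for the factor $L^2$, remain open.

## Supplementary Materials

Sections S.1–S.5 prove Theorems 3.1 and 3.2 together. Let $m$ be the value of $N_{\rm test}$ in the theorem under consideration, and set

$$K=\lceil2/\delta\rceil\ge4,\qquad\xi=\varepsilon/K,\qquad\gamma=\varepsilon^2/256,$$

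$$m_1=200m,\qquad M=C_1Km_1^{1+1/K},\qquad\lambda=\xi^{-C_2}Lm^{1/K}.$$

Lemma S.6 supplies an absolute constant $C_0$ that does not depend on $M$ or $\lambda$. The constants $C_1$, $C_2$, and finally the exponent in $\Gamma$, are then chosen large in that order.

Delete the points at which $P_*$ vanishes. For $P_\theta\in\mathcal P$ put $Q_\theta=(1-\gamma)P_\theta+\gamma P_*$, so that

$$\gamma P_*\le Q_\theta\le e^LP_*. \tag{S.1}$$

Write $\operatorname{Poi}(MQ)$ for independent Poisson counts with means $MQ(x)$, $x\in\Omega$. All priors below have finite support. For a prior $\nu$ on $\theta$, define

$$\bar Q=\mathbb EQ_\theta,\qquad\mathcal I=\mathbb E\,\mathrm{KL}(Q_\theta\|\bar Q),\qquad d=\mathbb E\|Q_\theta-\bar Q\|_1.$$

### S.1 Extracting a regular prior

Let $Y\mid\theta\sim\operatorname{Poi}(MQ_\theta)$. Call $\nu$ *regular* if $\lambda I(U;Y)\le I(U;\theta)$ for every Markov chain $U-\theta-Y$ with $U$ discrete. The next argument uses the envelope view of such inequalities from [13]. Extracting a well-behaved measure by optimizing an entropy functional is also in the spirit of [14].

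**Lemma S.1.** *If $N_{\rm KL}(\mathcal P,\varepsilon)>C\lambda ML/\varepsilon^2$, there is a regular prior with $\mathcal I\ge\varepsilon/4$. If $N_{\rm TV}(\mathcal P,\varepsilon)>C\lambda ML/\varepsilon^2$, there is one with $d\ge\varepsilon/16$.*

*Proof.* Fix a finite set $\Theta$ and a channel from $\theta$ to a finite-valued variable $Z$. Let $\nu$ maximize the continuous function

$$\mathcal J(\nu)=I(\theta;Z)-\lambda I(\theta;Y).$$

The value at $\nu$ is at least the average value at the conditional priors given $U$. By the chain rule, this says that

$$\lambda I(U;Y)\le I(U;Z)\le I(U;\theta).$$

Thus $\nu$ is regular. Moreover, every prior has $I(\theta;Y)\le M\,\mathbb E\,\mathrm{KL}(Q_\theta\|P_*)\le ML$.

For the first claim, take $n=\lceil2\lambda ML/\varepsilon\rceil$ and $Z=X^n\sim P_\theta^{\otimes n}$. The redundancy–capacity theorem [15] states that

$$\sup_\nu I(\theta;X^n)=\min_R\sup_{P\in\mathcal P}\mathrm{KL}(P^{\otimes n}\|R).$$

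If this value were at most $n\varepsilon$, the average of the $n$ predictive laws of $R$ would have risk at most $\varepsilon$, by the chain rule and convexity [16]. So some finite $\Theta$ supports a prior with $I(\theta;X^n)>n\varepsilon$. The maximizer on this $\Theta$ satisfies

$$nI(\theta;X_1)\ge I(\theta;X^n)\ge\mathcal J(\nu)\ge n\varepsilon/2.$$

A draw from $Q_\theta$ is a draw from $P_\theta$ or $P_*$, selected by a coin of entropy at most $2\sqrt\gamma$. Hence $\mathcal I\ge(1-\gamma)\varepsilon/2-2\sqrt\gamma\ge\varepsilon/4$.

For the second claim, let $\Theta$ be a maximal $\varepsilon/6$-separated subset of $\mathcal P$ in total variation, and take $Z=\theta$. Yatracos' minimum distance estimator [17] has risk at most

$$3\min_\theta\mathrm{TV}(P,P_\theta)+C\sqrt{\log(2|\Theta|)/n}.$$

The hypothesis therefore forces $\log|\Theta|\ge4\lambda ML$. Comparison with the uniform prior shows that the maximizer has entropy at least $\frac34\log|\Theta|$. If its largest atom is $p$, this entropy is at most $\log2+(1-p)\log|\Theta|$, so $p\le1/2$. For independent $\theta,\theta'$ it follows that

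$$d\ge\mathbb E\,\mathrm{TV}(Q_\theta,Q_{\theta'})\ge(1-\gamma)\varepsilon/12\ge\varepsilon/16.\qquad\square$$

Fix a regular $\nu$. Let $\vartheta=(\theta_1,\dots,\theta_j)\sim\nu^{\otimes j}$, and draw $Y_i\sim\operatorname{Poi}(MQ_{\theta_i})$ independently given $\vartheta$. If $U$ is generated from $\vartheta$ alone, then

$$\lambda I(U;Y_i\mid Y_{<i})\le\lambda I(U,Y_{<i};Y_i)\le I(U,Y_{<i};\theta_i)\le I(U,\theta_{<i};\theta_i)=I(U;\theta_i\mid\theta_{<i}).$$

Summing gives $\lambda I(U;Y_1,\dots,Y_j)\le I(U;\vartheta)$ for every $j$.

Suppose that a prior $\nu'$ satisfies $\nu'\le\nu^{\otimes j}/p$. It is the law of $\vartheta$ given $U=1$ for a Bernoulli$(p)$ variable $U$, whose entropy is at most $p\log(e/p)$. Therefore every randomized function $Z$ of $(Y_1,\dots,Y_j)$ satisfies

$$\mathrm{KL}\big(\operatorname{Law}_{\nu'}Z\,\big\|\,\operatorname{Law}_{\nu^{\otimes j}}Z\big)\le\lambda^{-1}\log(e/p). \tag{S.2}$$

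By thinning and superposition, this applies to $Z\sim\operatorname{Poi}(M'R)$ whenever $M'\le M$ and $R=\sum_iw_iQ_{\theta_i}$ for a fixed probability vector $w$.

### S.2 Approximating tests by polynomials

Fix such a mixture $R$, and now let $Y\mid\vartheta\sim\operatorname{Poi}(MR)$. Write $\nabla_x\psi(Y)=\psi(Y+e_x)-\psi(Y)$, where $e_x$ adds one count at $x$. Put $D=(e^L/\gamma)^K\ge8$. Our choice of $\lambda$ ensures $\lambda\ge C\log D$.

**Lemma S.2.** *If $\nu'$ has density in $[1/D,D]$ with respect to $\nu^{\otimes j}$, then every polynomially bounded $\psi$ satisfies*

$$\operatorname{Var}_{\nu'}\psi(Y)\le32M\,\mathbb E_{\nu'}\sum_xR(x)\{\nabla_x\psi(Y)\}^2.$$

*Proof.* Consider the reversible chain that draws $Y$ given $\vartheta$, and then redraws $\vartheta$ from its posterior under $\nu'$. We show that, started from $\nu'(\cdot\mid S)$, it leaves $S$ with probability at least $1/4$ whenever $0<p=\nu'(S)\le1/2$. Let $\alpha_1$ and $\alpha_0$ be the laws of $Y$ under $\nu'$ given $S$ and $S^c$. Let $\alpha$ be its law under $\nu^{\otimes j}$.

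If $p\ge(2D)^{-2}$, both conditional priors are at most $4D^3\nu^{\otimes j}$. By (S.2) and Pinsker's inequality, $\mathrm{TV}(\alpha_0,\alpha_1)\le1/2$. The escape probability is then

$$\sum_y\frac{(1-p)\alpha_0\alpha_1}{p\alpha_1+(1-p)\alpha_0}\ge\sum_y\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}\ge\frac{1-\mathrm{TV}(\alpha_0,\alpha_1)}2\ge\frac14.$$

If $p<(2D)^{-2}$, let $G$ be the set of $y$ at which the posterior probability of $S$ exceeds $1/2$. That probability is at most $pD\alpha_1(y)/\alpha(y)$, so $\alpha(G)\le2pD\le\sqrt p$. Data processing and (S.2) give

$$\alpha_1(G)\le\frac{\lambda^{-1}\log(eD/p)+\log2}{\frac12\log(1/p)}\le\frac4\lambda+\frac14\le\frac12.$$

The escape probability is again at least $1/4$.

By Cheeger's inequality [19], the spectral gap is at least $\frac12(1/4)^2=1/32$. The transition operator is $\mathcal A^*\mathcal A$, where $\mathcal A$ is conditional expectation given $Y$. Hence $\|\mathcal A^*\|^2\le31/32$ on centered functions, which gives

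$$\operatorname{Var}\psi\le32\,\mathbb E\operatorname{Var}(\psi\mid\vartheta).$$

Finally, the Poisson Poincaré inequality [20] bounds $\operatorname{Var}(\psi\mid\vartheta)$ by $\sum_xMR(x)\mathbb E[(\nabla_x\psi)^2\mid\vartheta]$. $\square$

We next iterate this inequality, as in higher-order concentration [18]. The prior is tilted at each step, which avoids any loss of order $e^L$.

**Lemma S.3.** *Let $\psi_0$ take values in $[0,1]$, and let $0<q\le1/2$. Let $\psi(Y)$ be the conditional mean of $\psi_0$ after each point of $Y$ is retained independently with probability $q$. There is a polynomial $\Pi$ of degree at most $K$ such that, under $\nu^{\otimes j}$,*

$$\mathbb E\{\psi(Y)-\Pi(Y)\}^2\le\{64(K+1)q\}^{K+1}.$$

*Proof.* For $\mathbf x\in\Omega^k$, put $R(\mathbf x)=\prod_iR(x_i)$ and $\nabla_{\mathbf x}=\nabla_{x_1}\cdots\nabla_{x_k}$. Let $\nu_{\mathbf x}$ have density $R(\mathbf x)/\mathbb ER(\mathbf x)$ with respect to $\nu^{\otimes j}$. By (S.1), this density lies in $[1/D,D]$ when $k\le K$.

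Choose $\Pi$ so that

$$\mathbb E_{\nu_{\mathbf x}}\nabla_{\mathbf x}(\psi-\Pi)=0\qquad\text{for all }\mathbf x\in\Omega^k,\ 0\le k\le K.$$

There is one equation for each multiset of size at most $K$. In the basis $\prod_x\binom{Y_x}{n_x}$, with $\sum_xn_x\le K$, the system is triangular with unit diagonal, so it has a solution.

Define

$$\mathcal N_k(\psi)=M^k\,\mathbb E\sum_{\mathbf x\in\Omega^k}R(\mathbf x)\{\nabla_{\mathbf x}\psi(Y)\}^2.$$

Apply Lemma S.2 under $\nu_{\mathbf x}$ to $\nabla_{\mathbf x}(\psi-\Pi)$, multiply by $M^k\mathbb ER(\mathbf x)$, and sum over $\mathbf x$. This yields $\mathcal N_k(\psi-\Pi)\le32\mathcal N_{k+1}(\psi-\Pi)$ for $k\le K$. Differences of order $K+1$ annihilate $\Pi$, so

$$\mathbb E(\psi-\Pi)^2\le32^{K+1}\mathcal N_{K+1}(\psi).$$

The multivariate Mecke formula [20] gives

$$\mathcal N_k(\psi)=k!\,\mathbb E\sum_S\{\nabla_S\psi(Y-S)\}^2,$$

where $S$ ranges over the $k$-element subsets of the points of $Y$, counted with multiplicity. Given $Y$, regard $\psi_0$ as a function of the retention indicators. Then $\nabla_S\psi(Y-S)$ is $q^k$ times the expected mixed difference of $\psi_0$ in the indicators of $S$. This equals $\{q/(1-q)\}^{k/2}\widehat\psi_0(S)$, where $\widehat\psi_0(S)$ is the coefficient in the orthonormal product basis for Bernoulli$(q)$ variables. Parseval's identity gives $\mathcal N_k(\psi)\le k!(2q)^k$, and the lemma follows. $\square$

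### S.3 A path of indistinguishable mixtures

Fix $0<\tau\le1/(8K)$ and an integer $r\ge1$. Put $\omega=\tau+\sum_{i\le K}i^2\le K^3$ and $\sigma=\tau/\omega$. We move mass $\sigma$ from $r$ components into a single one, and conceal the move by much smaller changes to $K$ main components.

**Lemma S.4.** *There is a smooth path $w(t)$, $0\le t\le\tau$, of probability vectors with $K+1+r$ entries such that:*

1. *$\sum_iw_i(t)^k$ is constant for $1\le k\le K$.*
2. *One entry moves from $0$ to $\sigma$, and $r$ entries move from $\sigma/r$ to $0$.*
3. *The $K$ main entries start at $i^2/\omega$, have constant sum, stay above $1/(2K^3)$, and move by at most $8K\tau\sigma$ in $\ell_1$.*
4. *$\int_0^\tau(\sum_i\dot w_i^2/w_i)^{1/2}dt\le1$.*

*Proof.* Before division by $\omega$, the entries are $u_1(t),\dots,u_K(t)$, the number $t$, and $r$ copies of $(\tau-t)/r$. Let $\ell_i$ be the Lagrange basis polynomials at the current nodes $u_1,\dots,u_K$, and solve

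$$\dot u_i=\ell_i\{(\tau-t)/r\}-\ell_i(t),\qquad u_i(0)=i^2.$$

Interpolation of $z^{k-1}$ gives $\sum_i\dot u_iu_i^{k-1}=\{(\tau-t)/r\}^{k-1}-t^{k-1}$ for $k\le K$. This proves property 1 and the constancy of $\sum_iu_i$.

At the initial nodes,

$$|\ell_i(0)|=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.$$

In the box $|u_i-i^2|\le1/(4K)$, this grows by a factor of at most $(1+\frac1{4K})^K(1-\frac1{6K})^{-K}\le2$. Since $\ell_i(z)=\ell_i(0)\prod_{l\ne i}(1-z/u_l)$, we obtain $|\ell_i'|\le4\sum_l1/u_l\le8$ on $[0,\tau]$.

Thus $|\dot u_i|\le8\tau$ and $|u_i-i^2|\le8\tau^2<1/(4K)$. The solution stays in the box and exists up to time $\tau$, and properties 2 and 3 follow. The integrand in property 4 is at most $12\tau+t^{-1/2}+(\tau-t)^{-1/2}$. Its integral is at most $1$, because $\tau\le1/32$. $\square$

Put $R_t=\sum_iw_i(t)Q_{\theta_i}$, with independent $\theta_i\sim\nu$.

**Lemma S.5.** *The marginal laws of $\operatorname{Poi}(m_1R_0)$ and $\operatorname{Poi}(m_1R_\tau)$ are within $0.01$ in total variation.*

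*Proof.* Each joint cumulant of order $k$ of the vector $R_t$ equals $\sum_iw_i(t)^k$ times the corresponding cumulant of $Q_\theta$. So all moments of $R_t$ of order at most $K$ are constant in $t$. If $Y_t\sim\operatorname{Poi}(MR_t)$, then $\mathbb E\Pi(Y_t)$ is constant for every polynomial $\Pi$ of degree at most $K$.

Take a test $\psi_0$, and define $\psi$ with $q=m_1/M$. Then $\mathbb E\psi(Y_t)$ is the mean of $\psi_0$ under $\operatorname{Poi}(m_1R_t)$. Given $\vartheta$, the score of $Y_t$ with respect to $t\in(0,\tau)$ has second moment

$$M\sum_x\frac{\dot R_t(x)^2}{R_t(x)}\le M\sum_i\frac{\dot w_i^2}{w_i},$$

by the Cauchy–Schwarz inequality.

Fix $t$, and subtract from $\psi$ the polynomial that Lemma S.3 provides for $R_t$. This does not change the derivative of the mean. That derivative is the expectation of $\psi-\Pi$ times the score, so

$$\Big|\frac d{dt}\mathbb E\psi(Y_t)\Big|^2\le M\{64(K+1)q\}^{K+1}\sum_i\frac{\dot w_i^2}{w_i}
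=\frac{\{64(K+1)\}^{K+1}}{(C_1K)^K}\sum_i\frac{\dot w_i^2}{w_i}.$$

The coefficient is at most $10^{-4}$ for large $C_1$. Take square roots and integrate using property 4. $\square$

### S.4 The entropy gap

Let $R'_t$ be an independent copy of the path. Call a pair of random laws *admissible* if it consists of $R_0$ and $R_\tau$, or of two of

$$(R_0+R_0')/2,\qquad(R_0+R_\tau')/2,\qquad(R_\tau+R_\tau')/2.$$

By Lemma S.5, thinning and superposition, Poisson samples of mean size $m_1$ from an admissible pair have marginal laws within $0.02$.

The next lemma is related to the Marcinkiewicz–Linnik problem of identically distributed linear forms [21]. Here nonnegativity permits a direct quantitative argument.

**Lemma S.6.** *There is an absolute $C_0$ such that the following holds with $\Delta=\exp(-\xi^{-C_0})$. If $d\ge\varepsilon/16$, then for some $\tau$ and some $r\le\xi^{-C_0}$, an admissible pair has expected entropies differing by at least $\Delta$. If $\mathcal I\ge\varepsilon/4$, the same holds for some finite $r$.*

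*Proof.* Draw $x\sim\bar Q$ independently of the parameters. Put $f_i=Q_{\theta_i}(x)/\bar Q(x)$ and $F_t=\sum_iw_i(t)f_i$. Given $x$, the $f_i$ are independent copies of a positive variable $f$ with mean one. We have $d=\mathbb E|f-1|$ and $\mathcal I=\mathbb Ef\log f$. With $\varphi(z)=z\log z-z+1$,

$$\mathbb EH(R_t)=H(\bar Q)-\mathbb E\varphi(F_t),$$

and the same identity holds for the averaged laws.

*Step 1: the main weights have a small effect.* Let $G=\sum_{i\le K}w_i(0)f_i$. We claim that

$$|\mathbb E\varphi(F_\tau)-\mathbb E\varphi(G+\sigma f)|\le24K^2\tau\sigma. \tag{S.3}$$

Interpolate the main weights linearly in $F=\sum_{i\le K}w_if_i+\sigma f$. The derivative of $\mathbb E\varphi(F)$ in $w_i$ is

$$\mathbb Ef_i\log(1+f_i)+\mathbb Ef_i\log\frac F{1+f_i}.$$

The first term is the same for all $i$, and cancels because the main weights have constant sum. The second is at most $0$ by Jensen's inequality given $(x,f_i)$. It is at least $\log w_i-1\ge-3K$, because $F\ge w_if_i$. Property 3 now gives (S.3).

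For Steps 2 and 3, assume $d\ge d_0$ with $\xi^C\le d_0\le1$, and set

$$\beta=d_0^2/32,\qquad\tau=2^{-14}\beta/K^2,\qquad r_0=\lceil64/\sigma^2\rceil,\qquad a(s)=\log\mathbb E[e^{-s(f-1)}\mid x].$$

For each $x$, the function $a$ is convex on $[0,\infty)$, with $a(0)=0$ and $0\le a'\le1$. Put $d_x=\mathbb E[|f-1|\mid x]\le2$. The inequality $e^z\ge1+z+z_+^2/2$ gives $a(1)\ge\log(1+d_x^2/8)\ge d_x^2/16$. Hence $\mathbb Ea(1)\ge2\beta$.

*Step 2: the case $r_0\mathbb Ea(1/r_0)\le\beta$.* Take $r=r_0$, and define

$$\mathcal L_t(s)=\mathbb E[e^{-sF_t}\mid x]=\exp\Big\{-s+\sum_ia(sw_i(t))\Big\}\ge e^{-s}.$$

The function $a(z)-ra(z/r)$ is nondecreasing. So for $1/\sigma\le s\le2/\sigma$, properties 2 and 3 give

$$\log\mathcal L_\tau(s)-\log\mathcal L_0(s)\ge a(1)-ra(1/r)-16K\tau.$$

The right side has mean at least $\beta/2$. On this interval it follows that

$$\mathbb E\{\mathcal L_\tau(s)-\mathcal L_0(s)\}^2\ge e^{-4/\sigma}\beta^2/4.$$

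We use the representation

$$\varphi(z)=\int_0^\infty\{e^{-sz}-e^{-s}+se^{-s}(z-1)\}\frac{ds}{s^2},$$

which holds because both sides vanish to first order at $1$ and have second derivative $1/z$. Given $x$, the copies $F_t$ and $F'_{t'}$ are independent. Therefore

$$\begin{aligned}
&\mathbb E\varphi\Big(\frac{F_0+F_0'}2\Big)-2\,\mathbb E\varphi\Big(\frac{F_0+F_\tau'}2\Big)+\mathbb E\varphi\Big(\frac{F_\tau+F_\tau'}2\Big)\\
&\qquad=\frac12\int_0^\infty\mathbb E\{\mathcal L_\tau(s)-\mathcal L_0(s)\}^2\frac{ds}{s^2}\ \ge\ \frac{\sigma\beta^2e^{-4/\sigma}}{16}.
\end{aligned}$$

Two of the three expectations differ by at least half of this amount.

*Step 3: the case $r_0\mathbb Ea(1/r_0)>\beta$.* We have

$$a(s)\le\mathbb E[e^{-sf}-1+sf\mid x]\le\mathbb E[\min(sf,s^2f^2/2)\mid x].$$

Consequently $\mathbb E[f;f>\sqrt{r_0}]\ge\beta-1/(2\sqrt{r_0})\ge\beta/2$.

Take $r=2$, so that $F_0=G+\sigma(f'+f'')/2$ for two copies $f',f''$ of $f$. By symmetry, $\mathbb E\varphi(G+\sigma f)-\mathbb E\varphi(F_0)$ is the mean of

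$$\frac{\varphi(z')+\varphi(z'')}2-\varphi\Big(\frac{z'+z''}2\Big)\ \ge\ \frac{(z'-z'')^2}{8\max(z',z'')},$$

where $z'=G+\sigma f'$ and $z''=G+\sigma f''$.

If $f'>\sqrt{r_0}\ge8/\sigma$, $f''\le4$ and $G\le4$, the right side is at least $\sigma f'/64$. Given $(x,f')$, the last two conditions hold together with probability at least $1/2$, by Markov's inequality. The mean is thus at least $\sigma\beta/256$, and (S.3) gives

$$\mathbb E\varphi(F_\tau)-\mathbb E\varphi(F_0)\ge\sigma\beta/512.$$

In both cases, $1/\beta$, $1/\sigma$ and $r$ are bounded by a fixed power of $1/\xi$. Taking $d_0=\varepsilon/16$ proves the first assertion.

*Step 4: the second assertion.* Reset $\tau=2^{-14}\varepsilon/K^2$, and put $z_0=(e/\sigma)^2$.

If $\mathbb E[f\log f;f>z_0]<\varepsilon/8$, then $\mathbb E[f\log f;1<f\le z_0]\ge\varepsilon/8$. On the latter event, $f\log f\le(f-1)(1+\log z_0)$. So $d\ge\varepsilon/\{8(1+\log z_0)\}\ge\xi^C$, and Steps 2 and 3 apply with their own choice of $\tau$.

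Otherwise, let $r\to\infty$. The variable $G$ does not depend on $r$, and $\mathbb E\varphi(F_0)\to\mathbb E\varphi(G+\sigma)$ by the law of large numbers and bounded convergence. The function $B(z,y)=z\log(z/y)-z+y$ is jointly convex, and $\mathbb E[G\mid x]=1-\sigma$. The linear term in the expansion of $\varphi$ around $G+\sigma$ has mean zero, so

$$\mathbb E\varphi(G+\sigma f)-\mathbb E\varphi(G+\sigma)=\mathbb EB(G+\sigma f,G+\sigma)\ge\mathbb E\varphi(1-\sigma+\sigma f).$$

For $f>z_0$, we have $\varphi(1-\sigma+\sigma f)\ge\sigma f\log(\sigma f/e)\ge\frac\sigma2f\log f$. Since $\varphi\ge0$, the last display is at least $\sigma\varepsilon/16$. By (S.3), the gap for $(R_0,R_\tau)$ is at least $\sigma\varepsilon/32$ for large finite $r$. $\square$

### S.5 Proofs of Theorems 3.1 and 3.2

Suppose that the learning complexity in question exceeds $C\lambda ML/\varepsilon^2$. Lemmas S.1 and S.6 give an admissible pair $(R,\widetilde R)$ with $\mathbb EH(R)-\mathbb EH(\widetilde R)\ge\Delta$. Entropies lie in $[0,L]$, so each of the events

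$$E=\{H(R)\ge\mathbb EH(R)-\Delta/4\},\qquad\widetilde E=\{H(\widetilde R)\le\mathbb EH(\widetilde R)+\Delta/4\}$$

has prior probability at least $\Delta/(4L)$.

The null hypothesis requires exactly equal entropies. Let $P^{(v)}$, $0\le v\le1$, be the line segment between realizations of $R$ that have the least and the greatest entropy on $E$. For each $\vartheta\in E$, continuity gives $v(\vartheta)$ with $H(P^{(v(\vartheta))})=H(R)$.

By the pigeonhole principle, there is $E'\subset E$ of probability at least $\Delta/(400Lm)$ on which $v$ varies by at most $1/(100m)$. Let $v_0$ be one of its values there. Consider two priors on $(P_A,P_B)$:

- **Null:** $(R,P^{(v(\vartheta))})$, with $\vartheta$ conditioned on $E'$.
- **Alternative:** $(\widetilde R,P^{(v_0)})$, with $\vartheta$ conditioned on $\widetilde E$.

The entropies are equal under the first prior. Under the second they differ by at least $\Delta/2\ge e^{-\Gamma}$.

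Since $\log m\le Km^{1/K}$, a large $C_2$ ensures $\lambda\ge5000\log(400eLm/\Delta)$. By (S.2) and Pinsker's inequality, each conditioning changes the law of a Poisson sample of mean size $m_1$ by at most $0.01$. The two laws of such a sample from $P_A$ are thus within $0.04$.

This sample has fewer than $m$ points with probability at most $0.01$, so the two laws of $m$ observations from $P_A$ are within $0.06$. Replacing $v(\vartheta)$ by $v_0$ under the null changes the joint law of both samples by at most $0.01$. The two data laws are therefore within $0.07$, and no test has both errors at most $1/3$.

If $\mathcal P$ is convex, every law used belongs to $\mathcal P$. In the setting of Theorem 3.2, each is a mixture of $P_*$ and at most $4(K+1+r)$ other members. Since $r\le\xi^{-C_0}$ there, it belongs to $\mathcal P^{[J]}$. In either case the definition of $m$ is contradicted.

The learning complexity is hence at most

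$$C\lambda ML/\varepsilon^2\le\xi^{-C}L^2m^{1+2/K}\le\Gamma L^2m^{1+\delta}.\qquad\square$$

### S.6 Remaining proofs

*Proof of Proposition 3.1.* Train on $N_{\rm KL}(\mathcal P,\eta/200)$ observations. With probability at least $0.95$, Markov's inequality gives $\mathrm{KL}(P_k\|\widehat P_k)\le\eta/10$, and hence $\mathrm{KL}(P_k\|\widetilde P_k)\le\eta/5$. The mean score then lies in $[H(P_k),H(P_k)+\eta/5]$.

The score is at most $L+\log(20/\eta)$. Its negative part has second moment at most $\sum_xP_k\widetilde P_k/b\le1$, because $(\log z)_+^2\le z$. By Chebyshev's inequality, the stated inference size makes each sampling error at most $\eta/10$ with probability $0.95$. On these four events, $\widehat\mu_A-\widehat\mu_B$ has error at most $2\eta/5$. $\square$

*Proof of Corollary 3.2.* The model $\mathcal Q$ is convex, so it satisfies (2.1) with the given $L$. Among laws agreeing with $P_0$ outside $S$, the entropy is a constant plus $\rho H(P(\cdot\mid S))$.

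Repeat a test for $\mathcal P$ a constant number of times to reduce its errors to $1/6$. Each of its observations can be simulated by drawing from the unknown member of $\mathcal Q$ with probability $\rho$, and from $P_0(\cdot\mid S^c)$ otherwise. Markov's inequality for the number of draws gives

$$N_{\rm test}(\mathcal Q,\eta)\le C\{1+\rho N_{\rm test}(\mathcal P,\rho\eta)\}.$$

Now apply Theorem 3.1. $\square$

*Proof of Proposition 4.1.* The cube contains $e^{ck}$ vertices at pairwise Hamming distance at least $k/4$. The corresponding laws are $1/8$-separated in total variation, and one observation carries at most $\log2$ nats about the vertex. The inequalities of Fano and Pinsker give the learning bound.

The entropy is $\mathbb E\chi(u(h))$, where

$$\chi(u)=\log2-\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

Truncation at degree $K$ has error at most $2^{-K}$.

Take a Poisson sample of mean size $m\le k$. Sum the product of the words over all ordered $j$-tuples of distinct observations that share a context, and multiply by $k^{j-1}/m^j$. The result is unbiased for $\mathbb Eu(h)^j$. Different contexts contribute independently, each with second moment at most $C_j(m/k)^j$ before scaling. The variance is therefore at most $C_jk^{j-1}/m^j$.

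With $m=C_Kk^{1-1/K}$, each entropy is estimated within $\frac32\cdot2^{-K}$ with probability $0.95$. Comparing the estimates gives the test, and passing to a fixed sample size costs a constant factor. $\square$

*Proof of Proposition 4.2.* Let $\zeta=e^{-1/(32\kappa^2)}$. For small $\kappa$, the Hoeffding and Cauchy–Schwarz inequalities give $\|u_\theta-\kappa\langle\theta,h\rangle\|_2\le\zeta$. By Khintchine's inequality, the packing of the cube used above is $\kappa/4$-separated in total variation. The inequalities of Fano and Pinsker give $N_{\rm KL}(\mathcal P,c\kappa^2)\ge ck$.

Every $u$ in the convex hull satisfies $\|u-\kappa\langle\bar\theta,h\rangle\|_2\le\zeta$ for some $\bar\theta$ with $\|\bar\theta\|_\infty\le k^{-1/2}$. Put $v=\mathbb E[wh]=\mathbb E[u(h)h]$. Bessel's inequality gives $\|v-\kappa\bar\theta\|_2\le\zeta$.

Let $Z$ be standard normal. By the Wasserstein form of the Berry–Esseen theorem, $\langle\bar\theta,h\rangle$ is within $C\|\bar\theta\|_\infty$ of $\|\bar\theta\|_2Z$ in $W_1$ distance. Since $\chi\circ\operatorname{clip}$ is 1-Lipschitz,

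$$\big|H(P)-\mathbb E\chi\{\operatorname{clip}(\|v\|_2Z)\}\big|\le2\zeta+Ck^{-1/2}.$$

The inner product of two independent averages of $m$ copies of $wh$ is unbiased for $\|v\|_2^2$, with variance at most $k/m^2+2/m$. For large $k$, taking $m=C_\kappa\sqrt k$ therefore estimates each entropy within $3\zeta$ with probability $0.95$. This gives a test at separation $16\zeta$. Choosing $\kappa$ so that $c\kappa^2=\varepsilon$ completes the proof. $\square$
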